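# Attainable Accuracy of the (1+1)-LB-ES for Mixed-Integer Optimization: A Sharp Threshold in the Step-Size Update Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

The (1+1)-LB-ES keeps the standard deviation of the integer variables above a lower bound. Hamano, Uchida and Shirakawa showed that it can then stall before its $d$ continuous variables converge. We determine, to first order in the exponent, how many digits of accuracy it gains before stalling. As in their work, the objective is LexicoSphereInt and the integer variables are already optimal. We assume a $1/s$-success rule with integer $s\ge3$ that satisfies, uniformly, their condition for the variant with an upper bound. Our lower bounds on the gain also need a suitable initial step-size.

With the recommended lower bound and $\Theta(d)$ integer variables, the step-size update factor $\alpha$ has a sharp threshold at $\log\alpha=h^*/\log^2d$, where $h^*$ is an explicit integral. For bounded $\alpha$ above the threshold, the expected number of digits gained tends to zero. Below it, down to $\log\alpha=\Omega(1/d)$, the algorithm gains superpolynomially many digits and converges at the rate $\Theta(1/d)$. If instead $\alpha$ is constant, the integer mutation probability must be stretched-exponentially small in $d$, and we find the critical exponent. Both results follow from one law for the attainable accuracy.

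## 1 Introduction

A common way to apply an evolution strategy (ES) to a mixed-integer problem is to round some coordinates of a Gaussian sample. To keep the rounded coordinates from freezing, their standard deviation is bounded from below [6, 11, 13]. This bound interacts with step-size adaptation, because an offspring with a wrong integer counts as a failure even if its continuous part is good.

Hamano, Uchida and Shirakawa [7] analyzed this interaction with drift methods developed for the continuous (1+1)-ES [1]. For a constant update factor $\alpha$ and large dimensions, they proved that the (1+1)-LB-ES has $\mathbb E\|m_t\|\ge C_{\rm lower}\|m_0\|$ for all $t$, with an unspecified $C_{\rm lower}>0$. They also proved that the (1+1)-LUB-ES, which has an additional upper bound, converges linearly, and they concluded that this upper bound is essential in high dimension.

Their paper leaves two points unexplained. It suggests that a smaller lower bound might prevent the stall. Its experiments also show no stall for the original step-size rule of the (1+1)-CMA-ES with Margin, which has no upper bound but changes the step-size slowly.

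Other mechanisms of premature convergence are known for elitist ES on continuous problems [4, 12] and for interacting discrete and continuous variables [10]. In discrete optimization, the target success rate can decide between efficient and exponential runtime [8], and update factors tending to one were used in [3]. To our knowledge, the accuracy that the (1+1)-LB-ES reaches has not been determined.

In this study, we ask **how far the (1+1)-LB-ES gets before it stalls**. We measure this by the total gain $G=\log(\|m_0\|/\lim_t\|m_t\|)$. The answer depends on an explicit product $R$ and an explicit exponent $\theta$. Under the assumptions of Theorem 1,

$$\mathbb E G=\frac{R^{1+o(1)}}{d}\ \text{ if $R$ is polynomially below $d$},\qquad G=\Big(\frac Rd\Big)^{(1+o(1))(1+\theta)}\ \text{ if $R$ is polynomially above $d$}.$$

Theorem 2 applies this law to the recommended lower bound with $\Theta(d)$ integer variables. For constant $\alpha$ it gives $\mathbb EG=O(1/d)$, so one can take $C_{\rm lower}=1-O(1/d)$. It then locates a sharp threshold at $\log\alpha=h^*/\log^2d$. Below the threshold, a suitably initialized (1+1)-LB-ES needs $\Theta(d\gamma)$ iterations, in probability, to shrink the distance by $e^{-\gamma}$, even for superpolynomial $\gamma$. In this range of accuracies it matches the order of the (1+1)-LUB-ES without any upper bound. Theorem 3 determines how small the lower bound must be when $\alpha$ is constant.

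Our starting point is the observation in [7] that a success inflates the integer standard deviation and so causes failures. The use of potentials for the normalized step-size follows [1], and exponential potentials for rare excursions go back to Hajek [5].

## 2 Formulations

### 2.1 Notation

There are $d\ge2$ continuous variables and $d_{\rm in}\ge1$ integer variables. We write $\Phi$ for the standard normal distribution function, $N$ for a standard normal vector in $\mathbb R^d$, and $e_1$ for the first unit vector. We put $x^\pm=\max\{\pm x,0\}$. Expectation given the history up to time $t$ is $\mathbb E_t$.

### 2.2 Algorithm

The (1+1)-LB-ES [7] has parameters $\alpha>1$, $s$ and $\sigma_{\rm LB}>0$. Its state is a parent $(m_t,\mu_t)\in\mathbb R^d\times\mathbb Z^{d_{\rm in}}$, a step-size $\sigma_t$ and an integer scale $D_t$. We start with the same scale in all integer coordinates, so $D_t$ is a scalar. Put $a=(\log\alpha)/(s-1)$. One iteration is as follows.

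1. Add Gaussian noise with standard deviation $\sigma_t$ to $m_t$. Add Gaussian noise with standard deviation $\sigma_tD_t$ to $\mu_t$ and round to the nearest integers.
2. If the offspring is no worse than the parent (a *success*), accept it and set $\sigma_{t+1}=\alpha\sigma_t$. Otherwise (a *failure*), keep the parent and set $\sigma_{t+1}=e^{-a}\sigma_t$.
3. Set $D_{t+1}=\max\{D_t,\sigma_{\rm LB}/\sigma_{t+1}\}$.

Let $b=1/(2\sigma_{\rm LB})$. At the lower bound, each integer changes with probability $p_{\rm mut}=2\Phi(-b)$. The recommended value is $p_{\rm mut}=1/(d+d_{\rm in})$ [13].

### 2.3 Problem

LexicoSphereInt ranks points $(x,z)$ by $\|z\|$ and breaks ties by $\|x\|$. We take $\mu_0=0$ and $m_0\ne0$. An offspring then succeeds exactly when its integer part is $0$ and its continuous part has norm at most $\|m_t\|$. The same is true on SphereInt, $\|x\|^2+\|z\|^2$, if $\|m_0\|<1$, so our results also cover that case.

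Define the one-step gain, the accumulated gain and the hitting time by

$$g_t=\log\frac{\|m_t\|}{\|m_{t+1}\|},\qquad G_t=\sum_{i<t}g_i,\qquad T_\gamma=\inf\{t:G_t\ge\gamma\},$$

and let $G=G_\infty$.

## 3 Analysis

As in the corrected arXiv version of [7], $s$ is an integer and $\sigma_0D_0=\sigma_{\rm LB}e^{aY_0}$ for an integer $Y_0\ge0$. Define $Y_t$, $X_t$ and $W_t$ by

$$\sigma_tD_t=\sigma_{\rm LB}e^{aY_t},\qquad X_t=\log\frac{d\sigma_t}{\|m_t\|},\qquad W_t=X_t-aY_t .$$

The pair $(X_t,Y_t)$ is a Markov chain with the following moves.

| Event | $Y_{t+1}$ | $X_{t+1}$ | $W_{t+1}$ |
|---|---|---|---|
| success | $Y_t+s-1$ | $X_t+(s-1)a+g_t$ | $W_t+g_t$ |
| failure, $Y_t>0$ | $Y_t-1$ | $X_t-a$ | $W_t$ |
| failure, $Y_t=0$ | $0$ | $X_t-a$ | $W_t-a$ |

Borrowing the language of Muller's ratchet, we call the last event a *click*. A click increases $D_t$ permanently, and only progress of $m_t$ can restore $W_t$. The success probability is $P_t=q(aY_t)\,p(X_t)$, where

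$$q(y)=\big(1-2\Phi(-be^{-y})\big)^{d_{\rm in}},\qquad p(x)=\Pr\big(\|e_1+e^xN/d\|\le1\big).$$

Throughout, we assume that for some $\kappa\ge1$,

$$s\ge3,\qquad \frac1{\kappa d}\le a\le\kappa,\qquad \frac{s\,q(0)}2\ge1+\frac1\kappa. \tag{A}$$

The last inequality is a uniform version of the condition $s>2/q(0)$ used for the (1+1)-LUB-ES in [7]. Positive constants $c,C,L$ depend only on $s$ and $\kappa$, and may change from line to line. A subscript $\varepsilon$ allows dependence on $\varepsilon$. Asymptotic statements concern sequences of instances with $s$ and $\kappa$ fixed.

For $P\in(0,1)$, let $w(P)$ be the positive solution of

$$P\sum_{j=1}^{s-1}w^{-j}=1-P. \tag{1}$$

The function $w$ is smooth with $w'>0$, and satisfies $w(1/s)=1$ and $w(1/2)<2$. The left side of (1) is at most the right side exactly when $w\ge w(P)$. Put

$$\pi_k=\frac{q(ak)}2,\qquad w_k=\max\{1,w(\pi_k)\},\qquad R=\prod_{k\ge0}w_k,\qquad \theta=\frac{\log w_0}{a}. \tag{2}$$

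By (A), $c\le\theta a\le\log2$. Hence $\theta\ge c$ and $1/a\le C\theta$.

Informally, $R$ is the waiting time between clicks when the step-size is small. Progress is at most of order $1/d$ per iteration, so it can offset the clicks only if $R$ exceeds $d$. The proofs are in Appendices B and C.

### 3.1 Useful Properties of the Success Probabilities

The first proposition concerns the continuous part. The second-moment bound uses the hit-and-run comparison of [9] and [1, Lemma 4.4].

**Proposition 1.** Let $\Gamma=(-\log\|e_1+e^xN/d\|)^+$. Then:

- (a) $\frac12-e^{x/2}\le p(x)\le\min\{\frac12,Ce^{-x/4}\}$.
- (b) $\mathbb E\Gamma^2\le C/d^2$, $\ \mathbb E[e^\Gamma-1]\le Ce^x/d$, and $\mathbb E\Gamma\le Ce^{-|x|/8}/d$.
- (c) $\Pr(\Gamma\ge\min\{e^x,1\}/d)\ge p(x)/14$.

Given the history, $g_t$ is distributed as $\Gamma$ at $x=X_t$, multiplied by an independent Bernoulli variable of mean $q(aY_t)$. So (b) holds for $g_t$, and (c) holds for $g_t$ with $P_t$ in place of $p(x)$.

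The next proposition concerns the integer part. Define $y^*>0$ by $q(y^*)=2/s$, and let $K=\lceil y^*/a\rceil$. Then $w_k>1$ exactly for $k<K$.

**Proposition 2.**

- (a) $\log(sq(y)/2)\ge(1-y/y^*)\log(s\pi_0)$ for $0\le y\le y^*$.
- (b) $cK\le\log R\le\theta aK\le K$.
- (c) For each $\varepsilon\in(0,1)$ there is $L_\varepsilon$ such that $q(y^*-L_\varepsilon)\ge1-\varepsilon$, $\ q(y^*+L_\varepsilon)\le\varepsilon$, and $\theta(aK-L_\varepsilon)^+\le(1+\varepsilon)\log R$.

### 3.2 Premature Convergence: Upper Bound on the Gain

We split a run into two phases. The first ends when the normalized step-size falls to a chosen level. We bound the gain in this phase rather than its duration.

**Proposition 3.** There is $L$ such that, for every initial state and every $\bar x\in\mathbb R$, the time $\tau=\inf\{t:X_t\le\bar x\}$ satisfies

$$\mathbb EG_\tau\le\frac{C}{ad}\exp\big(\theta(L-\bar x)^+\big).$$

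If the level is low enough, the algorithm is unlikely to recover in the second phase.

**Proposition 4.** There are a constant $v_0>0$ and a nonnegative function $V_t$ of $(X_t,Y_t)$ such that

$$V_t\le C(\log R+1/a)^2\,Re^{aK+X_t}/d,$$

and such that $\tau'=\inf\{t:V_t>v_0\}$ satisfies $\Pr(\tau'<\infty)\le V_0/v_0$ and $\mathbb EG_{\tau'}\le CV_0$.

A restart argument combines the two phases.

**Proposition 5.** Let $\varepsilon\in(0,1)$ and $H=C_\varepsilon(\log R+1/a)^2$ with $C_\varepsilon$ large enough. For every initial state,

$$\mathbb EG\le\frac{HR^{1+\varepsilon}}d\max\Big\{1,\frac{HR}d\Big\}^\theta .$$

### 3.3 Linear Convergence before the Stall

For the converse, we use one supermartingale with two potentials. An exponential potential shows that $W_t$ rarely becomes very small. A linear potential shows that, until this happens, the gain is proportional to time.

**Proposition 6.** There are constants $\varepsilon_0,C_1>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$, $R\ge R_\varepsilon$ and $W_0\ge0$, and put

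$$A=R^{1-C_1\varepsilon},\qquad A'=A\max\{1,A/d\}^{(1-C_1\varepsilon)\theta}.$$

Then there is a stopping time $\tau\ge1$ such that every bounded stopping time $\rho\le\tau$ satisfies

$$A'\Pr(\rho=\tau)+\mathbb E\rho\le C_\varepsilon\Big(\frac{1+X_0}a+d\,\mathbb EG_\rho\Big). \tag{3}$$

Two choices of $\rho$ give the bounds we need.

**Proposition 7.** Under the assumptions of Proposition 6,

$$d\,\mathbb EG\ge c_\varepsilon A-\frac{1+X_0}a .$$

Moreover, for all $\gamma\ge1+X_0$ and all integers $n\ge1$,

$$\Pr(T_\gamma>n)\le C_\varepsilon\, d\gamma\Big(\frac1n+\frac1{A'}\Big).$$

### 3.4 The Attainable Accuracy

We say that $T_\gamma=\Theta(d\gamma)$ *in probability* if $\limsup\Pr(T_\gamma\notin[d\gamma/M,\,Md\gamma])\to0$ as $M\to\infty$, where the limit superior is taken along the sequence of instances.

**Theorem 1.** Assume (A), $R\to\infty$, $1/a\le R^{o(1)}$, $W_0\ge0$ and $1+X_0\le R^{o(1)}$.

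1. If $\limsup\frac{\log R}{\log d}<1$, then $\mathbb EG=R^{1+o(1)}/d\to0$.
2. If $\liminf\frac{\log R}{\log d}>1$, then
$$\frac{\log G}{(1+\theta)\log(R/d)}\to1\quad\text{in probability},$$
and the same limit holds with $\mathbb EG$ in place of $G$. For every fixed $\eta\in(0,1)$ and $1+X_0\le\gamma\le(R/d)^{(1-\eta)(1+\theta)}$, we have $T_\gamma=\Theta(d\gamma)$ in probability.

We now evaluate $R$. Call the start *regular* if $W_0\ge0$ and $X_0=O(\log d)$. An example is $\sigma_0=\|m_0\|/d$ with $\sigma_0D_0=\sigma_{\rm LB}$.

**Theorem 2 (threshold in the update factor).** Fix an integer $s\ge3$. Let $d\to\infty$ and $p_{\rm mut}=1/(d+d_{\rm in})$, and suppose that $d_{\rm in}\,p_{\rm mut}\to\nu$ with $0<\nu<\min\{1,\log(s/2)\}$. Define

$$h^*=\frac{s-1}2\int_\nu^{\log(s/2)}\log w\Big(\frac{e^{-v}}2\Big)\frac{dv}v,\qquad \omega=(s-1)\log w\Big(\frac{e^{-\nu}}2\Big).$$

1. Fix $h>h^*$. If $h/\log^2d\le\log\alpha\le O(1)$, then $\mathbb EG\le d^{\,h^*/h-1+o(1)}\to0$ from every initial state. Equality holds for $\log\alpha=h/\log^2d$ and a regular start. For constant $\alpha$, we have $\mathbb EG=O(1/d)$ from every initial state.
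2. Fix $h<h^*$. If $\Omega(1/d)\le\log\alpha\le h/\log^2d$ and the start is regular, then $(\log G)/\Xi\to1$ in probability, where
$$\Xi=\frac{\omega}{\log\alpha}\Big(\frac{h^*}{\log\alpha\,\log d}-\log d\Big).$$
For fixed $\eta\in(0,1)$ and $1+X_0\le\gamma\le e^{(1-\eta)\Xi}$, we have $T_\gamma=\Theta(d\gamma)$ in probability.

Thus, as $h$ crosses $h^*$, the number of digits jumps from $o(1)$ to $\exp(\Theta(\log^3d))$. For $\log\alpha=\Theta(1/d)$, it is $\exp(\Theta(d^2/\log d))$.

The last theorem keeps $\alpha$ constant and reduces the lower bound instead.

**Theorem 3 (threshold in the lower bound).** Fix $\alpha>1$ and an integer $s\ge3$, and put $\theta_\infty=(s-1)\log w(1/2)/\log\alpha$. Assume a regular start.

1. Let $d\to\infty$, $d_{\rm in}\le d^{O(1)}$ and $p_{\rm mut}=\exp(-d^\beta)$ with fixed $\beta>0$. If $\beta<2/\theta_\infty$, then $\mathbb EG=d^{\,\beta\theta_\infty/2-1+o(1)}\to0$. If $\beta>2/\theta_\infty$, then $G=d^{(1+\theta_\infty)(\beta\theta_\infty/2-1)+o(1)}$ in probability.
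2. Let $d$ and $d_{\rm in}$ be fixed and let $p_{\rm mut}\to0$. Then, in probability,
$$G=\big(\log(1/p_{\rm mut})\big)^{\theta_\infty(1+\theta_\infty)/2+o(1)}.$$

So a smaller lower bound does help. In high dimension, however, it helps only when integer mutations at the bound are stretched-exponentially rare, which defeats the purpose of the bound.

## 4 Numerical Values

We evaluate the constants for $s=5$. For $d_{\rm in}=d$ we have $\nu=1/2$, which gives $h^*\approx0.15$ and $\omega\approx0.94$. The number $w(1/2)\approx1.928$ is the tetranacci constant. With $\alpha=1.5$, the value used in [7], we get $\theta_\infty\approx6.47$. The critical mutation probability is then about $\exp(-d^{0.31})$, and the exponent in Theorem 3(2) is about $24$.

The damping of the (1+1)-CMA-ES with Margin makes its log step-size change by $O(1/(d+d_{\rm in}))$ per iteration [13]. This scale is asymptotically far below the threshold, which is consistent with the absence of stalling reported in [7]. That rule also smooths the success indicator, and our theorems do not cover smoothing. We ran no simulations, and the lower-order factors may be substantial in moderate dimensions.

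## 5 Conclusion

We have determined the accuracy that the (1+1)-LB-ES attains on LexicoSphereInt once the integer variables are optimal. Under the assumptions of Theorem 1, the outcome depends on whether $R$ is polynomially below or above $d$. For the recommended lower bound and $\Theta(d)$ integer variables, an update factor below the threshold $\log\alpha=h^*/\log^2d$ can replace the upper bound of the (1+1)-LUB-ES for superpolynomially many digits. The critical window $R=d^{1+o(1)}$, smoothed success rules, and the effect of slow adaptation on the integer phase remain open.

## A Existing Results

We use three standard facts.

- If $M_{t\wedge\tau}$ is a supermartingale and $\rho\le\tau$ is a bounded stopping time, then $\mathbb EM_\rho\le M_0$.
- A log-concave density on an interval has a log-concave distribution function and a log-concave survival function [2].
- As $t\to\infty$, we have $\Phi(-t)=(1+o(1))e^{-t^2/2}/(t\sqrt{2\pi})$.

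## B Proofs of Propositions

### B.1 Proofs about the Success Probabilities

**Proof of Proposition 1.** Write $\sigma=e^x/d$, $v=e_1+\sigma N$ and $Q=N_2^2+\dots+N_d^2$.

(a) We have $\|v\|\le1$ exactly when $-2N_1\ge\sigma\|N\|^2$. This gives $p(x)\le1/2$. With $t=e^{x/2}$, Markov's inequality gives

$$p(x)\ge\Pr(-N_1\ge t)-\Pr(\sigma\|N\|^2>2t)\ge\frac12-\frac t{\sqrt{2\pi}}-\frac t2\ge\frac12-t .$$

Since $\mathbb EQ^{-1/4}\le Cd^{-1/4}$ for $d\ge2$, we also have

$$p(x)\le\mathbb E\big(2|N_1|/(\sigma Q)\big)^{1/4}\le Ce^{-x/4}.$$

(b) The line $e_1+\mathbb RN$ has distance $(1+N_1^2/Q)^{-1/2}$ from the origin. Hence $\Gamma\le\frac12\log(1+N_1^2/Q)$. The right side has a finite second moment for each $d\ge2$. For $d\ge6$ we have $\mathbb E(N_1^2/Q)^2=3/((d-3)(d-5))$. This proves the first bound.

On $\{v_1\ge1/2\}$ we have $e^\Gamma-1\le(1/v_1-1)^+\le2\sigma|N_1|$. On $\{v_1<1/2\}$, the density of $(v_1,v_2)$ is at most $(2\pi\sigma^2)^{-1}e^{-1/(8\sigma^2)}$. There $e^\Gamma-1$ is at most $(v_1^2+v_2^2)^{-1/2}$ on the unit disc and vanishes outside it. This part of the expectation is therefore at most $\sigma^{-2}e^{-1/(8\sigma^2)}\le C\sigma$, which proves the second bound.

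The third bound follows from the second when $x\le0$. When $x\ge0$, it follows from $\mathbb E\Gamma\le(p(x)\,\mathbb E\Gamma^2)^{1/2}$.

(c) Let $u=\min\{\sigma,1/d\}$, $r=e^{-u}$ and $\mathcal S=\{y:r<\|y\|\le1\}$. For $y\in\mathcal S$, the inequality $2y_1\le1+\|y\|^2$ gives

$$\|ry-e_1\|^2-\|y-e_1\|^2=(1-r)\big(2y_1-(1+r)\|y\|^2\big)\le(1-r)(1-r^3)\le3u^2 .$$

A change of variables yields

$$\Pr(v\in r\mathcal S)\ge r^de^{-3u^2/(2\sigma^2)}\Pr(v\in\mathcal S)\ge e^{-5/2}\Pr(v\in\mathcal S).$$

Since $v\in r\mathcal S$ implies $\Gamma\ge u$, we get $p(x)\le(1+e^{5/2})\Pr(\Gamma\ge u)$. ∎

**Proof of Proposition 2.** We have $q(y)=\Pr(\log|N_1|\le\log b-y)^{d_{\rm in}}$. The density of $\log|N_1|$ is proportional to $\exp(t-e^{2t}/2)$, which is log-concave. So $\log q$ is concave on $\mathbb R$, and (a) follows.

By (a) and (A), every $k\le(K-1)/2$ has $\log(s\pi_k)\ge c$, and hence $\log w_k\ge c$. Together with $w_k\le w_0<2$, this proves (b).

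For (c), let $\Psi(t)=2\Phi(-t)$. It is log-concave with $\Psi(0)=1$, so $\Psi(jt)\le\Psi(t)^j$ for $j\ge1$ and $t\ge0$. The number $\Psi^*=\Psi(be^{-y^*})$ satisfies $(1-\Psi^*)^{d_{\rm in}}=2/s$. Thus $\Psi^*\le1-2/s$ and $d_{\rm in}\Psi^*\le\log(s/2)$, and

$$1-q(y^*-\log j)\le d_{\rm in}(\Psi^*)^j\le\log(s/2)\,(1-2/s)^{j-1}.$$

This proves the first inequality. In particular, $q(y^*-L)\ge0.9$ for some $L$, while $q(y^*)\le2/3$. Concavity then gives $q(y^*+y)\le e^{-cy}$ for $y\ge0$, which proves the second.

By the first inequality, there is $L'_\varepsilon$ such that $\log w_k\ge(\log w_0)/(1+\varepsilon)$ whenever $ak\le y^*-L'_\varepsilon$. There are at least $(aK-\kappa-L'_\varepsilon)^+/a$ such $k\ge0$. Summing over them proves the third inequality. ∎

### B.2 Proofs of the Upper Bound

**Proof of Proposition 3.** Put $\zeta(x)=e^{-|x|/8}$. By Proposition 1 and (A), $\mathbb E_tg_t\le C_0a\zeta(X_t)$ for a constant $C_0\ge1$. Choose $L_0\ge0$ such that $p(x)\le1/(4s)$ and $C_0\zeta(x)\le1/8$ for $x\ge L_0$. Let $L_1=L_0+s\kappa$ and $M=4C_0e^{s\kappa/8}$. Define the decreasing function

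$$\psi(x)=\begin{cases}e^{-x/8},&x\ge L_1,\\[2pt] e^{-L_1/8}\exp\displaystyle\int_x^{L_1}\Big(\theta+\frac{M\zeta(u)}a\Big)du,&x<L_1.\end{cases}$$

Set $F(x)=\int_x^\infty\psi$ and $I(x)=\int_{x-a}^x\psi\ge a\psi(x)$.

Write $x=X_t$ and $P=P_t$. A failure increases $F(X_t)$ by $I(x)$. A success decreases it by at most $\sum_{j=1}^{s-1}I(x+ja)+g_tI(x+a)/a$. The drift $\Delta=\mathbb E_tF(X_{t+1})-F(x)$ therefore satisfies

$$\Delta\ge(1-P)I(x)-P\sum_{j=1}^{s-1}I(x+ja)-C_0\zeta(x)I(x+a).$$

If $x\ge L_0$, monotonicity gives $\Delta\ge(1-sP-1/8)I(x)\ge ca\zeta(x)$.

If $x<L_0$, put $r=4C_0\zeta(x)$. The interval $[x-a,x+(s-1)a]$ lies below $L_1$, and $M\zeta(u)\ge r$ on it. Hence $I(x+ja)\le w_0^{-j}e^{-r}I(x)$ for $1\le j\le s-1$. Since $P\le\pi_0$, equation (1) gives $P\sum_jw_0^{-j}\le1-P$. Using $P\le1/2$ and $r\le e^r-1$, we obtain

$$\Delta\ge\Big((1-P)(1-e^{-r})-\frac r4e^{-r}\Big)I(x)\ge\frac{1-e^{-r}}4I(x)\ge ca\zeta(x).$$

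In both cases, $\Delta\ge cad\,\mathbb E_tg_t$. We may assume $X_0>\bar x$, so that $0\le F(X_{t\wedge\tau})\le F(\bar x-a)$. Optional stopping and monotone convergence give $\mathbb EG_\tau\le CF(\bar x-a)/(ad)$.

Finally, $F(x)\le8$ for $x\ge L_1$. For $x<L_1$,

$$F(x)\le8+\psi(x)/\theta,\qquad \psi(x)\le\exp\big(\theta(L_1-x)+16M/a\big).$$

The claim follows from $\theta\ge c$, $1/a\le C\theta$ and $a\le\kappa$. ∎

**Proof of Proposition 4.** By Proposition 2(c), choose $L\ge1$ such that $\pi_k\le1/(4se^{s\kappa})$ for $k\ge K_1:=K+\lceil L/a\rceil$. Then $1/a\le K_1\le C(\log R+1/a)$. Put $n=K_1+s$, and set $w_k=w_0$ for $k<0$. Define

$$u_k=4K_1e^{ak}\quad(k\ge n),\qquad u_k=(1+1/K_1)\,w_{k-s}\,u_{k+1}\quad(0\le k<n).$$

Then $u_k\ge4K_1e^{ak}$ and $u_{k+1}\le e^au_k$ for all $k$, and $u_0\le CK_1Re^{aK}$. Let

$$U(y)=\frac{u_0}{e^a-1}+\sum_{k=0}^yu_k\qquad(y\ge-1).$$

We have $U(-1)=e^{-a}U(0)$. For $y\ge0$, we also have

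$$U(y+s-1)\le CU(y),\qquad U(y)\le CK_1^2(Re^{aK}+e^{ay}).$$

We claim that, for $y\ge0$ and $P\le\pi_y$,

$$(1-P)u_y-P\sum_{j=1}^{s-1}u_{y+j}\ge\frac{u_y}{4K_1}\ge e^{ay}. \tag{4}$$

For $y\ge K_1$, the subtracted term is at most $u_y/4$. For $y<K_1$, monotonicity of $w_k$ gives $u_{y+j}\le u_yw_y^{-j}/(1+1/K_1)$. By (1), the left side of (4) is then at least $(1-P)u_y/(K_1+1)$. This proves (4).

Set $V_t=e^{W_t}U(Y_t)/d$. Since $W_t\le X_t$, it satisfies the stated upper bound. After any failure, including a click, $V_{t+1}=e^{W_t}U(Y_t-1)/d$. After a success, $V_{t+1}=e^{W_t+g_t}U(Y_t+s-1)/d$. By (4) and Proposition 1(b),

$$\mathbb E_tV_{t+1}\le V_t-\frac{e^{X_t}}d+CV_t\,\mathbb E_t[e^{g_t}-1]\le V_t-(1-C'V_t)\frac{e^{X_t}}d .$$

Take $v_0=1/(2C')$. Since $\mathbb E_tg_t\le Ce^{X_t}/d$, the process $V_t+cG_t$ stopped at $\tau'$ is a nonnegative supermartingale. Both conclusions follow. ∎

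**Proof of Proposition 5.** Take $L$ from Proposition 3 and $L_\varepsilon$ from Proposition 2(c), and put

$$\bar x=L+L_\varepsilon-aK-\log\max\{1,HR/d\}.$$

If the constant in $H$ is large enough, then $X_t\le\bar x$ implies $V_t\le(v_0/2)\min\{1,HR/d\}$.

Let $\mathcal G_n$ be the supremum of $\mathbb EG_n$ over all initial states. It is finite by Proposition 1(b). Run the chain until $X_t\le\bar x$, and then until $V_t>v_0$. The second phase ends with probability at most $1/2$. Propositions 2(c), 3 and 4 and the strong Markov property give

$$\mathcal G_n\le\frac{CR^{1+\varepsilon}}{ad}\max\{1,HR/d\}^\theta+\frac{CHR}d+\frac12\mathcal G_n .$$

Since $\log R\ge c$, we have $1/a\le CH$. Rearrange, let $n\to\infty$, and enlarge the constant in $H$. ∎

### B.3 Proofs of the Lower Bound

**Proof of Proposition 6.** Throughout, $\varepsilon_0$ is small and $R$ is large in terms of $s,\kappa,\varepsilon$.

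*Step 1: the potentials.* Let $x_0=2\log(\varepsilon/2)-\kappa<0$. Then $p(x)\ge(1-\varepsilon)/2$ for $x\le x_0+\kappa$. Put

$$\tilde\pi_k=(1-\varepsilon)\pi_k,\qquad J=\max\{k:\tilde\pi_k\ge(1+\varepsilon)/s\}.$$

Proposition 2(a) gives $\lfloor(K-1)/2\rfloor\le J<K$. For $k\le J$, let $\tilde w_k=w(\tilde\pi_k)$. These numbers are nonincreasing and lie in $[1+c\varepsilon,w_0]$. Define

$$\delta_k=\prod_{j<k}\tilde w_j^{-1}\quad(0\le k\le J),\qquad \delta_k=0\quad(k>J).$$

We have $\log\tilde w_k\ge\log w_k-C\varepsilon$ for $k\le J$, and $\log w_k\le C\varepsilon$ for $k>J$. Since $K\le C\log R$,

$$w_0^{-J}\le\delta_J\le R^{-1+C\varepsilon}. \tag{5}$$

Let $f(y)=\varepsilon+\sum_{k>y}\delta_k$ for $y\ge-1$, and define $\lambda$ by

$$e^{\lambda a}=f(-1)/f(0)=1+1/f(0).$$

As $R\to\infty$, we have $K,J\to\infty$ by Proposition 2(b). By Proposition 2(a), $\log(\pi_0/\pi_k)\le Ck/(K-1)$ for $k<K$. So $\delta_k-\tilde w_0^{-k}\to0$ for each fixed $k$, uniformly over instances. Also $\delta_k\le(1+c\varepsilon)^{-k}$. Hence $|f(0)-1/(w_0-1)|\le C\varepsilon$ for large $R$, and $|\lambda a-\log w_0|\le C\varepsilon$. Consequently,

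$$f(0)\le C,\qquad \lambda\ge(1-C\varepsilon)\theta\ge c,\qquad w_0^ne^{-\lambda an}\le R^{C\varepsilon}\ \text{ for real } n\in[0,J]. \tag{6}$$

Now define

$$Z_t=W_t+aJ-x_0,\qquad S_t=e^{-\lambda Z_t}f(Y_t),\qquad B_t=Y_t-J+Z_t^+/a .$$

We drop the index $t$ where possible. We have $aB=\max\{X-x_0,\,a(Y-J)\}$, so

$$B<1\quad\Longrightarrow\quad Y\le J\ \text{ and }\ P\ge\tilde\pi_Y\ge(1+\varepsilon)/s. \tag{7}$$

Also $X-x_0=aB-Z^-$. If $B>-s$, then $\min\{e^X,1\}\ge c_\varepsilon e^{-Z^-}$. Proposition 1(c) and $\lambda\ge c$ then give

$$B>-s\quad\Longrightarrow\quad\min\{\mathbb E_tg,\ \mathbb E_t[1-e^{-\lambda g}]\}\ge c_\varepsilon Pe^{-Z^-}/d. \tag{8}$$

*Step 2: the drift of $|B|$.* A failure decreases $B$ by an amount in $[0,1]$, and by exactly $1$ if $B\ge1$. A success increases $B$ by $s-1$ plus an amount in $[0,g/a]$. Apart from the term $\mathbb E_tg/a$, the drift of $|B|$ is therefore at most

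- $1-sP\le-\varepsilon$ if $B\le-s$, by (7);
- $s-1\le-1+s^2P$ if $-s<B<1$, by (7);
- $-1+sP$ if $B\ge1$.

Since $1/a\le\kappa d$,

$$\mathbb E_t|B_{t+1}|-|B_t|\le-\varepsilon+s^2P\,\mathbf 1_{\{B>-s\}}+\kappa d\,\mathbb E_tg. \tag{9}$$

*Step 3: the drift of $S$.* By the choice of $\lambda$, every failure, including a click, gives $S_{t+1}=e^{-\lambda Z}f(Y-1)$. The drift of $S$ is thus

$$e^{-\lambda Z}\Big((1-P)\delta_Y-P\sum_{j=1}^{s-1}\delta_{Y+j}-f(Y+s-1)\,\mathbb E_t[1-e^{-\lambda g}]\Big).$$

We distinguish three cases.

(i) Suppose $B\le-s$. Then $Y\le J-s$, so $\delta_{Y+j}\ge\delta_Y\tilde w_Y^{-j}$ for $j\le s-1$. By (7) and (1), the drift is nonpositive.

(ii) Suppose $B>-s$ and $Z\ge0$. Then $J-Y\le s+n$, where $n=\min\{Z/a,J\}$, so $\delta_Y\le2^s\delta_Jw_0^n$. By (5) and (6), the drift is at most $e^{-\lambda an}\delta_Y\le R^{-1+C\varepsilon}$.

(iii) Suppose $B>-s$ and $Z<0$. Then $B=Y-J$. Either $Y>J$ and $\delta_Y=0$, or $\delta_Y\le2^s\delta_J$ and $P\ge1/s$ by (7). In both situations $\delta_Y\le C\delta_JP$. By (8) and $f\ge\varepsilon$, the drift is at most

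$$Pe^{\lambda|Z|}\big(C\delta_J-c_\varepsilon e^{-|Z|}/d\big).$$

*Step 4: the supermartingale.* Choose $C_1$ larger than the constants multiplying $\varepsilon$ in (5), (6) and case (ii), and also larger than the sum of those in (5) and (6). Put

$$\ell=\log\max\{1,A/d\},\qquad \tau=\inf\{t:Z_t<-\ell\}.$$

In case (ii), the drift of $AS$ is at most $\varepsilon/2$ for large $R$.

Before $\tau$, case (iii) can occur only if $\ell>0$, and then $e^{-|Z|}/d\ge1/A$. By (5), $A\delta_J\to0$ as $R\to\infty$. So the drift of $AS$ in case (iii) is at most $-c_\varepsilon Pe^{\lambda|Z|}$.

Consider

$$M_t=|B_t|+AS_t+\frac{\varepsilon t}2-(\kappa+C_2)\,d\,G_t .$$

By (8) and (9), its drift before $\tau$ is nonpositive in case (i). It is at most $P(s^2-c_\varepsilon C_2)$ in case (ii), and at most

$$P\big(s^2-c_\varepsilon e^{\lambda|Z|}-c_\varepsilon C_2e^{-|Z|}\big)$$

in case (iii). Since $\lambda\ge c$, there is $z_\varepsilon$ such that $c_\varepsilon e^{\lambda z}\ge s^2$ for $z\ge z_\varepsilon$. Take $C_2=s^2e^{z_\varepsilon}/c_\varepsilon$. All three drifts are then nonpositive. The stopped process is integrable because $Z_{t\wedge\tau}\ge-\ell-a$ and $\mathbb E_tg\le C/d$. Hence it is a supermartingale.

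Since $W_0\ge0$, we have $Z_0>aJ$. So $\tau\ge1$ and $B_0=(X_0-x_0)/a$. By (5) and (6), $AS_0\le CA\delta_JR^{C\varepsilon}\le C$. Therefore $M_0\le C_\varepsilon(1+X_0)/a$. At time $\tau$, we have $AS_\tau\ge\varepsilon Ae^{\lambda\ell}\ge\varepsilon A'$. Optional stopping gives (3). ∎

**Proof of Proposition 7.** Take $\rho=\tau\wedge\lceil A\rceil$. The left side of (3) is at least $A$, which proves the first claim.

Next take $\rho=\tau\wedge T_\gamma\wedge n$. For any $L'>0$, the inequality $g\le L'+g^2/L'$ gives

$$G_\rho\le\gamma+g_{\rho-1}\le\gamma+L'+\frac1{L'}\sum_{t<\rho}g_t^2 .$$

By Proposition 1(b), $\mathbb EG_\rho\le\gamma+L'+C\,\mathbb E\rho/(L'd^2)$. Choose $L'$, depending on $\varepsilon$, so that the last term contributes at most $\mathbb E\rho/2$ to the right side of (3). Using $1/a\le\kappa d$ and $\gamma\ge1+X_0$, we obtain

$$A'\Pr(\rho=\tau)+\tfrac12\mathbb E\rho\le C_\varepsilon d\gamma .$$

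If $T_\gamma>n$, then $\rho=\tau$ or $\rho=n$. Since $\Pr(\rho=n)\le\mathbb E\rho/n$, the second claim follows. ∎

## C Proofs of Main Theorems

**Proof of Theorem 1.** For each fixed $\varepsilon$, the assumptions give $H\le R^{o(1)}$ and $(1+X_0)/a\le R^{o(1)}$.

In part 1, we have $HR/d\le1$ eventually. Propositions 5 and 7 give

$$R^{1-C_1\varepsilon-o(1)}\le d\,\mathbb EG\le R^{1+\varepsilon+o(1)},$$

and $\varepsilon$ is arbitrary.

In part 2, put $\Lambda=R/d$. Then $\Lambda\to\infty$ and $\log R=O(\log\Lambda)$. Proposition 5 gives $\mathbb EG\le\Lambda^{(1+o(1))(1+\theta)}$. Markov's inequality gives the same upper bound for $G$ in probability.

Given $\eta$, choose $\varepsilon$ so small that $A'\ge d\Lambda^{(1-\eta/2)(1+\theta)}$ eventually. For $\gamma$ in the stated range, Proposition 7 yields

$$\Pr(T_\gamma>n)\le C_\varepsilon\big(d\gamma/n+\Lambda^{-\eta/2}\big). \tag{10}$$

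Take $\gamma=\Lambda^{(1-\eta)(1+\theta)}$, which eventually exceeds $1+X_0$, and let $n\to\infty$. This shows $\Pr(G<\gamma)\to0$, which proves the lower bounds for $G$ and $\mathbb EG$.

Finally, Proposition 1(b) gives $\Pr(T_\gamma\le n)\le\mathbb EG_n/\gamma\le Cn/(d\gamma)$. Together with (10), this proves $T_\gamma=\Theta(d\gamma)$ in probability. ∎

**Proof of Theorem 2.** We have $q(0)\to e^{-\nu}>2/s$, so (A) holds with a fixed $\kappa$ for large $d$. Also $\theta=(\omega+o(1))/\log\alpha$.

The normal tail asymptotics give $b^2=(2+o(1))\log d$. They also give $\Phi(-be^{-u/b^2})/\Phi(-b)\to e^u$, uniformly for bounded $u\ge0$. Hence

$$q(u/b^2)\to\exp(-\nu e^u)\quad\text{uniformly for bounded }u\ge0. \tag{11}$$

In particular, $y^*=O(1/b^2)$. Suppose that $\log\alpha\,\log d\to0$. Then $ab^2\to0$, and $ab^2\log R$ is a Riemann sum of mesh $ab^2$ over a bounded interval. By (11),

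$$ab^2\log R\to\int_0^\infty\Big(\log w\big(\tfrac12e^{-\nu e^u}\big)\Big)^+du=\frac{2h^*}{s-1},$$

where we substituted $v=\nu e^u$. Equivalently,

$$\log R=(1+o(1))\frac{h^*}{\log\alpha\,\log d}. \tag{12}$$

For part 1, note that $R$ is nonincreasing in $\alpha$. So (12) gives $R\le d^{\,h^*/h+o(1)}$, and $H\le d^{o(1)}$. Proposition 5 gives the upper bound for every initial state. The equality case follows from (12) and Theorem 1(1). For constant $\alpha$, we have $K=1$ eventually, so $R<2$ and $H=O(1)$. Proposition 5 then gives $\mathbb EG=O(1/d)$.

For part 2, (12) gives $\liminf\log R/\log d\ge h^*/h>1$. Since $1/a\ge c\log^2d$, it also gives $\log R\ge ca^{-1/2}$, so $1/a\le R^{o(1)}$. A regular start has $1+X_0\le R^{o(1)}$. Thus Theorem 1(2) applies, and $(1+\theta)\log(R/d)=(1+o(1))\,\Xi$. ∎

**Proof of Theorem 3.** In both parts, $q(0)\to1$. So (A) holds and $\theta\to\theta_\infty$.

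Write $y^*=\log(b/b^*)$, where $(1-2\Phi(-b^*))^{d_{\rm in}}=2/s$. Normal tail bounds give

$$c\le b^*\le C\sqrt{\log(2d_{\rm in})},\qquad b^2=(2+o(1))\log(1/p_{\rm mut}).$$

Under either set of assumptions, it follows that $y^*=(\frac12+o(1))\log\log(1/p_{\rm mut})\to\infty$. Proposition 2(b) and (c) give $\log R=(1+o(1))\theta_\infty y^*$, that is,

$$R=\big(\log(1/p_{\rm mut})\big)^{\theta_\infty/2+o(1)}.$$

The remaining hypotheses of Theorem 1 hold because $a$ is constant and the start is regular. Substituting this value of $R$ proves both parts. ∎
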